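# Nonparametric maximum likelihood estimation under total positivity in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Gaussian data, multivariate total positivity of order two (MTP₂) regularizes maximum likelihood without a penalty. We show that the Gaussian assumption can be dropped. Consider densities that are products of MTP₂ factors, each involving at most $r$ variables. No parametric form, smoothness or sparsity is assumed, and the factors may vanish. We prove that the unpenalized nonparametric maximum likelihood estimator of the copula is consistent per variable even when $\log p$ is as large as $n/(\log n)^{O(r)}$, provided that few variables nearly duplicate one another. The error bound allows misspecification. It depends on the distribution only through the short edges of a family of single-linkage trees. The same trees decide whether the population estimator exists, and they determine its entropy to within $O(\log r)$ per variable. We also show that these distributions can be approximated using only $O(p)$ totally positive factors.

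## 1. Introduction

A density $f$ on $\mathbb R^p$ is MTP₂ if
$$f(x)f(y)\le f(x\wedge y)f(x\vee y)\qquad\text{for all }x,y.$$
In Gaussian models this constraint can replace a penalty. Slawski and Hein [18] showed that the maximum likelihood estimator (MLE) exists from two observations. Lauritzen, Uhler and Zwiernik [9] explained this by constructing a dual feasible point from single-linkage clustering, and they studied the sparsity of the fitted graph. Soloff, Guntuboyina and Jordan [19] then proved that the symmetrized Kullback–Leibler loss per variable is $O(\gamma\sqrt{\log p/n})$ when all correlations are at most $1-1/\gamma$. Sparse approximations of Gaussian MTP₂ models are studied in [3].

Less is known beyond the Gaussian family. Exponential families, in particular binary ones, are treated in [10]. The Lebesgue likelihood is unbounded over all MTP₂ densities [6, 17]. Robeva et al. [17] therefore add log-concavity and obtain consistency in fixed dimension, while Hütter et al. [6] add smoothness and obtain rates for $p=2$. Mösching and Dümbgen [13], also for $p=2$, maximize the likelihood over distributions on the grid of observed values.

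We study the $p$-variate version of this last estimator. Given $n$ observations with continuous margins, replace each coordinate by its rank. Then maximize the likelihood of the rank vectors over all products of MTP₂ factors in at most $r$ variables each. The result $\hat P$ estimates the copula $P$ of the data, with no bandwidth, penalty or threshold.

Our bounds use the distances
$$d_{ij}(s)=P(X_i\le s<X_j),\qquad 0\le s\le1 .$$
Let $T(s)$ be a minimum spanning tree for $d(s)$, and put
$$\Lambda_P(u)=\frac1p\int_0^1\sum_{e\in T(s)}\mathbf 1\{d_e(s)\le u\}\log\frac1{d_e(s)}\,ds,\qquad \Lambda_P=\Lambda_P(1).\tag{1}$$
The loss is the Rényi divergence $B(F,G)=-2\log\int\sqrt{fg}$. It dominates the squared Hellinger distance and is additive over independent blocks of variables.

The main result, Theorem 5.1, states that with high probability
$$\frac1pB(\hat P,P^\circ)\le C\Big(\varepsilon+\frac{\Lambda_P(5\varepsilon)}{\log(1/\varepsilon)}\Big)\log n,\qquad \varepsilon=\Big(\frac{\log(np)}n\Big)^{1/(60(r+2))}.$$
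Here $P^\circ$ is the population version of the estimator. It equals $P$ when the model is correct. Theorem 3.3 shows that $P^\circ$ exists exactly when $\Lambda_P<\infty$, and this is the only assumption on $P$.

**Example 1.1.** Suppose that the copula density is
$$\prod_i\psi_i(x_i)\prod_{i<j}\psi_{ij}(x_i,x_j),$$
with $\log\psi_i$ integrable and each $\psi_{ij}$ bounded, upper semicontinuous and MTP₂. This covers Gaussian MTP₂ copulas. It also covers discontinuous interactions and hard constraints such as $x_i\le x_j+\frac12$, on any graph. Assume that the indicators of $\{X_i\le s\}$ and $\{X_j\le s\}$ always have correlation at most $1-1/\gamma$, that is,
$$d_{ij}(s)\ge s(1-s)/\gamma\qquad\text{for all }i\ne j\text{ and all }s.\tag{2}$$
Then the loss per variable is $O(\gamma\varepsilon\log n)$. It tends to zero in dimensions nearly exponential in $n$, although $\binom p2$ unknown bivariate functions are fitted.

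Section 2 develops the duality theory, and Section 3 connects it to single linkage. Section 4 contains the main step, a stability theorem for the dual problem that is uniform in $p$. Section 5 deduces consistency and sparse approximation. We end with a discussion of open problems.

## 2. Duality theory for nonparametric estimation under MTP₂

Throughout, $2\le r\le p$ and $[K]=\{1,\dots,K\}$. The letter $C$ denotes absolute constants, and $\varepsilon_r>0$ is a sufficiently small constant depending only on $r$. We write $Q(\varphi)$ for an expectation, $D$ for Kullback–Leibler divergence, $H$ for entropy and $h$ for the binary entropy function. A function $\varphi$ is *submodular* if
$$\varphi(x\wedge y)+\varphi(x\vee y)\le\varphi(x)+\varphi(y).$$
Taking the infimum over some of the coordinates preserves submodularity [21].

A *copula* is a law on $[0,1]^p$ with uniform margins. Its total correlation is $I(Q)=D(Q\,\|\,\mathrm{Leb})$. A *$K$-grid copula* is a law on $[K]^p$ with uniform margins. We identify it with the copula that spreads each mass uniformly over the corresponding cell, so that $I(Q)=p\log K-H(Q)$. If $X\sim Q$, then $[Q]_K$ denotes the law of $\lceil KX\rceil$. We have $I([Q]_K)\le I(Q)$, with convergence along $K=2^\ell$.

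Write $Q\succeq_rR$ if $Q(\varphi)\le R(\varphi)$ for all continuous submodular $\varphi$ depending on at most $r$ coordinates. For $r=p$ this is the supermodular order, which we denote by $\succeq$.

The relation $Q\succeq_r R$ implies the same inequality for submodular functions of $\lceil Kx\rceil$, for every $K$; average such a function over small shifts. Conversely, it follows from these inequalities for infinitely many $K$, by uniform approximation. For two $K$-grid copulas it suffices to test functions on $[K]^p$, because averaging over cells preserves submodularity.

The *projection* $P^\circ$ of a copula $P$ is the solution of
$$\text{minimize } I(Q)\quad\text{subject to}\quad Q\succeq_rP.\tag{3}$$
The feasible set is convex and weakly compact, and $I$ is lower semicontinuous and strictly convex. Hence $P^\circ$ exists and is unique as soon as some feasible $Q$ has $I(Q)<\infty$; otherwise we say that it does not exist. Csiszár's inequality for minimizers of divergence over convex sets [2, Theorem 2.2] gives
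$$D(Q\,\|\,P^\circ)\le I(Q)-I(P^\circ)\qquad\text{whenever }Q\succeq_rP.\tag{4}$$

Let $\mathcal G_K$ be the closure of the set of mass functions on $[K]^p$ proportional to $\exp(-\sum_{|A|\le r}\varphi_A(x_A))$, with each $\varphi_A$ submodular. Every member of $\mathcal G_K$ is MTP₂. The following is an instance of the duality for convex exponential families used in [9, 10].

**Proposition 2.1.** *If $R$ is a $K$-grid copula, then so is $R^\circ$, and it is the unique maximizer of $R(\log q)$ over $q\in\mathcal G_K$.*

*Proof.* If $Q\succeq_rR$, then $[Q]_K\succeq_rR$. This proves the first claim.

The functions $\sum_A\varphi_A$ form a polyhedral cone containing every function of one coordinate. Let $\varphi_1,\dots,\varphi_m$ generate it. For $t>0$, let $Q_t$ maximize entropy subject to $Q(\varphi_k)\le R(\varphi_k)+t$ for all $k$. Since $R$ is strictly feasible, $Q_t\propto\exp(-\sum\lambda_k\varphi_k)$ with $\lambda_k\ge0$. Complementary slackness gives $-R(\log Q_t)\le H(Q_t)$.

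As $t\downarrow0$, compactness and uniqueness give $Q_t\to R^\circ$. Thus $R^\circ\in\mathcal G_K$ and $-R(\log R^\circ)\le H(R^\circ)$. On the other hand,
$$-R(\log q)\ge-R^\circ(\log q)=H(R^\circ)+D(R^\circ\|\,q)$$
for every $q$ of exponential form, and hence for every $q\in\mathcal G_K$. ∎

Let $P_n$ be the empirical law of the $n$ rank vectors. It is an $n$-grid copula. The *MLE* is the maximizer of $P_n(\log q)$ over $\mathcal G_n$. By Proposition 2.1 it always exists and equals $\hat P=P_n^\circ$.

The continuous model $\mathcal M_r$ consists of the copulas $P$ with $I(P)<\infty$ and $\inf_fD(P\|f)=0$. Here $f$ ranges over densities proportional to $\exp(-\sum_{|A|\le r}\varphi_A)$ with continuous submodular $\varphi_A$. For such $f$ and any $Q\succeq_rP$,
$$I(Q)\ge Q(\log f)\ge P(\log f)=I(P)-D(P\|f).$$
Therefore $P^\circ=P$ for every $P\in\mathcal M_r$.

*Remark 2.2.* The class $\mathcal M_r$ contains each copula density $\prod_i\psi_i\prod_{|A|\le r}\psi_A$ with $\log\psi_i$ integrable and $\psi_A\ge0$ bounded, MTP₂ and upper semicontinuous at almost every point. To see this, truncate $\log\psi_i$ and approximate it by continuous functions. Then replace $-\log\psi_A(x)$ by $\inf_y\{-\log\psi_A(y)+\lambda\|x-y\|_1\}$ and let $\lambda\to\infty$.

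Discretization preserves MTP₂ [7]. Applying the same approximation to $[P]_K$ shows that $\mathcal M_p$ contains every MTP₂ copula density with $I(P)<\infty$.

*Remark 2.3.* Problem (3) extends the dual problem of [9]. Let $P$ be the Gaussian copula with correlation matrix $\Sigma$, where $\Sigma_{ij}<1$ for $i\ne j$. Let $\hat\Sigma$ maximize the determinant among correlation matrices entrywise above $\Sigma$. The Gaussian copula of $\hat\Sigma$ is feasible [14]. The normal scores of any feasible $Q$ have correlations at least $\Sigma$, so $I(Q)\ge-\frac12\log\det\hat\Sigma$. Hence $P^\circ$ is the Gaussian copula of $\hat\Sigma$.

## 3. Single linkage and existence of the projection

We need two lemmas on submodular functions on $[K]^A$. The first is Edmonds' greedy construction [4].

**Lemma 3.1.** *Given a submodular $\varphi$ and a chain in $[K]^A$, there is a function $\ell(x)=\sum_i\ell_i(x_i)$ with $\ell\le\varphi$ and with equality on the chain.*

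*Proof.* Extend the chain to a maximal chain $z^0<z^1<\cdots$, and let $\ell$ be the additive function that agrees with $\varphi$ on it. Suppose that step $k$ raises coordinate $i$ to the value $s$. The difference $\varphi(x\wedge z^k)-\varphi(x\wedge z^{k-1})$ is zero if $x_i<s$. Otherwise it is at least $\varphi(z^k)-\varphi(z^{k-1})$. Sum over $k$. ∎

This has two consequences. First, among random vectors with given margins, the comonotone one minimizes every submodular expectation; this is Lorentz's inequality [11]. Second, when comparing grid copulas we may assume that $\varphi$ is *normalized*: nonnegative, and zero on constant vectors. Below, a scalar also denotes the corresponding constant vector.

**Lemma 3.2.** *Let $\varphi$ be normalized and submodular, and put $\Delta_s(x)=\varphi(x\wedge(s+1))-\varphi(x\wedge s)$ for $1\le s<K$.*

1. *For each pair with $x_i<x_j$, let $w^{ij}$ satisfy $w^{ij}_i\le x_i$ and $w^{ij}_j\ge x_j$. Then $\varphi(x)\le\sum\varphi(w^{ij})$.*
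2. *We have $\sum_s\Delta_s(x)=\varphi(x)$ and $\sum_{u\le s<v}\Delta_s(x)\ge\varphi((x\wedge v)\vee u)\ge0$.*
3. *If $y\wedge(s+1)\le x\wedge(s+1)$ and $\{i:y_i>s\}=\{i:x_i>s\}$, then $\Delta_s(y)\ge\Delta_s(x)$.*

*Proof.* Since $\varphi\ge0$, it is subadditive under both $\wedge$ and $\vee$. Part 1 follows from the identity
$$x=\bigvee_j\Big(x_j\wedge\bigwedge_{i:\,x_i<x_j}w^{ij}\Big),$$
which is familiar from the structure theory of sublattices [20]. For part 2, telescope and apply submodularity to $x\wedge v$ and $u$. For part 3, apply it to $y\wedge(s+1)$ and $x\wedge s$. ∎

The number $2d_{ij}(s)$ is the probability that exactly one of $X_i,X_j$ exceeds $s$. So $d(s)$ is a pseudometric, and it is 1-Lipschitz in $s$. Let $m_P(s,u)$ be the number of edges of $T(s)$ of length at most $u$. It equals $p$ minus the number of components of the graph $\{ij:d_{ij}(s)\le u\}$.

**Theorem 3.3.** *The projection $P^\circ$ exists if and only if $\Lambda_P<\infty$. In that case*
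$$-4\le\frac{I(P^\circ)}p-\Lambda_P\le\log(2r^2).$$

The condition $\Lambda_P<\infty$ says that every $\log d_{ij}$ is integrable. It replaces the Gaussian condition that all correlations are below one. For $p=2$ the same integral governs the maximum entropy copula with a given diagonal [1].

*Proof. Upper bound.* Let $b=\binom r2$. For a dyadic interval $J$, let $\Gamma_J$ be the graph joining $i$ and $j$ if $d_{ij}(s)<(b+1)|J|$ for some $s$ in the closure of $J$. For each $J$ and each component of $\Gamma_J$, toss an independent fair coin that selects one half of $J$.

Every variable $i$ starts in $(0,1]$. From its current interval $J$ it moves to the half selected by its component in $\Gamma_J$. Let $Z_i$ be the limit point. Each $Z_i$ is uniform.

Given the positions at depth $k$, the entropy of the next step is $\log2$ times the number of coins used. This number is at least $\sum_i1/c_i$, where $c_i$ is the size of the component of $i$ in its current graph. The expectation of this sum is
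$$\sum_{|J|=2^{-k}}|J|\cdot\#\{\text{components of }\Gamma_J\}\ge p-\int_0^1m_P\big(s,(b+2)2^{-k}\big)\,ds .$$
Summing over $k$, the total correlation of $Z$ is at most
$$\int_0^1\sum_{e\in T(s)}\log\frac{2(b+2)}{d_e(s)}\,ds\le p\Lambda_P+p\log(2r^2).$$

We next check feasibility. Take $K=2^\ell$, a normalized submodular $\varphi$ on $[K]^A$ with $|A|\le r$, and $X\sim P$. For a dyadic $J$ covering the grid values $u,\dots,v$, put
$$W_J=(\lceil KX\rceil\wedge v)\vee u,\qquad g_J=\mathbb E\varphi(W_J).$$
Let $\mathcal J_{ij}$ be the family of maximal dyadic intervals of length at least $1/K$ for which $ij\notin\Gamma_J$. These intervals are disjoint, so Lemma 3.2(2) gives $\sum_{J\in\mathcal J_{ij}}g_J\le[P]_K(\varphi)$.

Let $x=\lceil KZ\rceil$ and suppose that $x_i<x_j$. Adjacent variables use the same coin, so $Z_i$ and $Z_j$ lie in a common $J=(a,a']\in\mathcal J_{ij}$. The event $\{X_i\le a,\ X_j>a'\}$ has probability at least $d_{ij}(a)-|J|\ge b|J|$. On this event $W_J$ is an admissible choice of $w^{ij}$. Hence some admissible $w^{ij}$ has $\varphi(w^{ij})\le g_J/(b|J|)$. By Lemma 3.2(1),
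$$\mathbb E\varphi(\lceil KZ\rceil)\le\sum_{\{i,j\}\subseteq A}\ \sum_{J\in\mathcal J_{ij}}|J|\,\frac{g_J}{b|J|}\le[P]_K(\varphi).$$

*Lower bound.* If $Q\succeq_rP$, its distances are at most those of $P$, so $\Lambda_Q\ge\Lambda_P$. It suffices to prove $I(Q)\ge p\Lambda_Q-4p$ when $I(Q)<\infty$. Now let $X\sim Q$, and let $d$ refer to $Q$.

Order the variables. For $i$ other than the first, let $j(s)$ be a nearest earlier variable at level $s$, at distance $d_i(s)$. For $\lambda>0$ put $w(s)=1/\max(d_i(s),\lambda)$ and
$$L(t)=\int_0^1w(s)\,\big|\mathbf 1\{t\le s\}-\mathbf 1\{X_{j(s)}\le s\}\big|\,ds .$$
Then $\mathbb EL(X_i)\le2$. Also $L(t)+L(t')\ge|\int_t^{t'}w|$, so the set $\{L\le v\}$ has $w$-measure at most $2v$. It follows that $we^{-L}/2$ has integral at most one. This function depends only on the earlier variables, so Gibbs' inequality and $\lambda\downarrow0$ give
$$H(X_i\mid\text{earlier variables})\le\int_0^1\log d_i(s)\,ds+2+\log2.\tag{5}$$

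Now take the order uniformly at random, and fix $s$. Let $b_i$ be the least $u$ such that a path with edges of length at most $u$ joins $i$ to an earlier variable. For every $u$, exactly $m_Q(s,u)$ of the $b_i$ are at most $u$. So the $b_i$ are the edge lengths of $T(s)$.

Run Prim's algorithm from $i$, with a fixed rule for ties, until an earlier variable is added. Suppose this takes $\nu_i$ steps. All edges used have length at most $b_i$, so $d_i(s)\le\nu_ib_i$. The event $\nu_i=k$ has probability $1/(k(k+1))$ for $k<p$, and $\sum_k\log k/(k(k+1))<1$. Thus
$$\mathbb E\sum_i\log d_i(s)\le\sum_{e\in T(s)}\log d_e(s)+p.$$
Summing (5) over $i$ and averaging over the order gives $I(Q)\ge p\Lambda_Q-(3+\log2)p$. ∎

In particular, the bivariate margins determine the total correlation of every MTP₂ copula density to within $O(\log p)$ per variable. For pairwise models they determine it to within an absolute constant per variable.

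## 4. Stability of the dual problem

We now show that a nearly feasible point of (3) can be made exactly feasible at a small cost in entropy. The difficulty is that $P$ may give probability zero to a region for each of the $\binom p2$ pairs. A law that violates each such constraint rarely may still violate very many of them in a typical draw.

Let $\mathcal F$ be the set of submodular $\varphi$ on $[K]^p$ with $\varphi(1,\dots,1)=0$ such that
$$|\varphi(x)-\varphi(y)|\le\sum_{i\in A}|G(x_i)-G(y_i)|\qquad\text{for all }x,y,$$
for some $A$ with $|A|\le r$ and some nondecreasing $G:[K]\to[0,1]$. This set is compact, and $|\varphi|\le r$ on it. For $K$-grid copulas define
$$\delta(Q,R)=\max_{\varphi\in\mathcal F}\{Q(\varphi)-R(\varphi)\}\ge0 .$$

A *quadrant* is a set $O_{ij}(s,t)=\{x:x_i\le s,\ x_j>t\}$ with $i\ne j$ and $1\le s\le t<K$. Half its indicator lies in $\mathcal F$, so
$$Q(O)\le R(O)+2\delta(Q,R).\tag{6}$$
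Given $R$ and $\beta\in(0,1)$, call a quadrant *rare* if $R(O)<\beta$.

### 4.1. Replacing an arbitrary interaction by a bounded one

**Lemma 4.1.** *Let $\varphi$ be normalized and submodular on $[K]^A$, where $|A|\le r$, and let $\kappa=6\cdot2^rr^2$. There is $\tilde\varphi\in\kappa\beta^{-2}R(\varphi)\,\mathcal F$ such that $0\le\tilde\varphi\le\varphi$, and $\tilde\varphi=\varphi$ at every point lying in no rare quadrant.*

*Proof.* Put $g=R(\varphi)$. Let $\mathcal L\subseteq[K]^A$ be the set of points lying in no rare quadrant with $i,j\in A$. Let $\alpha(s)=\max_{x\in\mathcal L}\Delta_s(x)$, attained at $x^s$. We first show that
$$\sum_s\alpha(s)\le3\cdot2^rr^2g/\beta^2.\tag{7}$$

Group the levels $s$ by the value of $\lfloor2s/(\beta K)\rfloor$ and by the set $A_+=\{i:x^s_i>s\}$. There are at most $3\cdot2^r/\beta$ groups. Fix a group, with largest level $s^*$. Define $y_i=s^*+1$ for $i\in A_+$, and for $i\notin A_+$ let $y_i$ be the minimum of $x_i^s$ over the group. By Lemma 3.2(3), $\alpha(s)\le\Delta_s(y)$ for each $s$ in the group. By Lemma 3.2(2), the group contributes at most $\varphi(y)$ to (7).

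Suppose that $y_i<y_j$. Then $i\notin A_+$, and $y_i=x_i^s$ for some $s$ in the group. If $j\notin A_+$, the quadrant $\{x_i\le y_i,\ x_j\ge y_j\}$ contains $x^s$ and is not rare. If $j\in A_+$, the quadrant $\{x_i\le y_i,\ x_j>s\}$ contains $x^s$, and raising $s$ to $s^*$ removes mass less than $\beta/2$. In both cases
$$R(x_i\le y_i,\ x_j\ge y_j)\ge\beta/2,$$
so this set contains a point at which $\varphi\le2g/\beta$. Lemma 3.2(1) gives $\varphi(y)\le r^2g/\beta$, which proves (7).

For $x\in\mathcal L$ and arbitrary $y$, parts 2 and 3 of Lemma 3.2 give
$$\varphi(x)-\varphi(x\wedge y)=\sum_s\{\Delta_s(x)-\Delta_s(x\wedge y)\}\le\sum_i\sum_{y_i\le s<x_i}\alpha(s).$$
Reversing the order of $[K]$ gives $\alpha'\ge0$, also satisfying (7), with
$$\varphi(x)-\varphi(x\vee y)\le\sum_i\sum_{x_i\le s<y_i}\alpha'(s).$$
Put $G(u)=\sum_{s<u}(\alpha(s)+\alpha'(s))$. Adding the two inequalities and using submodularity, we get
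$$\varphi(x)\le\varphi(y)+\sum_i|G(x_i)-G(y_i)|\qquad\text{for }x\in\mathcal L.$$
For every $x$, define $\tilde\varphi(x)$ as the minimum of the right side over $y$. The right side is jointly submodular in $(x,y)$, so $\tilde\varphi$ is submodular. The other properties follow from the definition and (7). ∎

### 4.2. Removing rare quadrants

The next construction makes a distribution more concordant while retaining its conditional entropy. It extends to many distributions the sequential coupling used in [5] to prove the four functions theorem.

**Lemma 4.2.** *Let $X\in[K]^p$ have uniform margins, and let $Y$ be a finitely valued random variable. There is $Z\in[K]^p$ with uniform margins such that:*

1. $\mathrm{law}(Z)\succeq\mathrm{law}(X)$ *and* $H(Z)\ge H(X\mid Y)$;
2. *if $\mathbf 1\{X_j>t\}-\mathbf 1\{X_i>s\}\le g(Y)$ for some $g$ with $\mathbb Eg(Y)\le0$, then $Z\notin O_{ij}(s,t)$ almost surely.*

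*Proof.* Enumerate the bits $\mathbf 1\{X_i>s\}$ as $\xi_1,\xi_2,\dots$. Let $W=(W_k)$ be independent uniform variables, independent of $Y$. We may realize $(X,Y)$ by setting
$$\xi_k=\mathbf 1\{W_k<\pi_k\},\qquad \pi_k=\mathbb P(\xi_k=1\mid Y,\xi_{<k}).$$
Put $f_i(s)=\mathbb P(X_i>s\mid W)$. With a further independent uniform variable $U$, define $Z$ by
$$Z_i>s\iff f_i(s)>U.$$
Given $W$, the vector $Z$ is comonotone and has the same margins as $X$. Lorentz's inequality gives the ordering. Under the hypothesis of part 2,
$$f_j(t)-f_i(s)\le\mathbb E[g(Y)\mid W]=\mathbb Eg(Y)\le0,$$
which proves part 2.

Let $\zeta_k$ be the bits of $Z$. The variable $\pi_k$ is a function of $(Y,W_{<k})$. Define
$$\pi_k^*=\inf\{w:\mathbb P(\pi_k>w\mid W_{<k})\le U\}.$$
Then $\pi_k^*$ has the same law as $\pi_k$, and $\zeta_k=\mathbf 1\{W_k<\pi_k^*\}$. Both $\pi_k^*$ and $\zeta_{<k}$ are functions of $(W_{<k},U)$. Therefore
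$$H(\zeta_k\mid\zeta_{<k})\ge\mathbb Eh(\pi_k^*)=\mathbb Eh(\pi_k)=H(\xi_k\mid Y,\xi_{<k}).$$
Sum over $k$. ∎

For the next two lemmas, let $\varepsilon\le\varepsilon_r$, $K\ge1/\varepsilon$ and $\beta=\varepsilon^{28}$. Let $Q$ and $R$ be $K$-grid copulas with $\delta(Q,R)\le\varepsilon^{58}$, and assume that $Q$ is MTP₂.

Call $O_{ij}(s,t)$ *far* if $t-s>\varepsilon K$. Let $\Omega_{ij}$ be the union of the far rare quadrants of the ordered pair $(i,j)$. Finally, put
$$N_R=\frac1K\sum_{s=1}^{K-1}m_R(s/K,3\varepsilon).$$

**Lemma 4.3.** *We have $Q(\Omega_{ij})\le15\,\varepsilon^{27/2}$.*

*Proof.* For each value $u$ of $x_i$ occurring in $\Omega_{ij}$, let $t(u)$ be the least accompanying value of $x_j$. Then $t$ is nondecreasing and $t(u)-u>\varepsilon K$. By (6), $Q(x_i\le u,\ x_j\ge t(u))\le3\beta$.

Let $a=\sqrt{\beta\varepsilon}$, and group the values $u$ by $\lfloor(u+t(u))/(aK)\rfloor$. There are at most $3/a$ groups. Consider a group with extremes $u_1\le u_2$. Its part of $\Omega_{ij}$ is covered by $\{x_i\le u_2,\ x_j\ge t(u_2)\}$ together with the rectangle
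$$\Pi=[u_1,u_2)\times[t(u_1),t(u_2)),$$
whose sides are shorter than $aK$. Margins of MTP₂ laws are MTP₂ [7], so
$$Q(\Pi)\,Q(x_i\ge u_2,\ x_j<t(u_1))\le Q(u_1\le x_i<u_2)\,Q(t(u_1)\le x_j<t(u_2))\le a^2.$$
The second factor on the left is at least $(t(u_1)-u_2)/K\ge\varepsilon/2$. Hence $Q(\Omega_{ij})\le(3/a)(3\beta+2a^2/\varepsilon)=15\sqrt{\beta/\varepsilon}$. ∎

We next confine all visits to rare quadrants to events that are cheap to describe. This is in the spirit of the container method [8].

**Lemma 4.4.** *Let $X\sim Q$. There is a finitely valued $Y$ with*
$$H(X\mid Y)\ge H(X)-C(\varepsilon p+N_R)\log K$$
*such that:*

1. *each event $\{X\in\Omega_{ij}\}$ is contained in an event $\mathcal E_{ij}$ that is determined by $Y$ and has probability at most $\varepsilon^2$;*
2. *$Y$ determines $\mathbf 1\{X_j>s\}-\mathbf 1\{X_i>s\}$ whenever $R(O_{ij}(s,s))\le2\varepsilon$.*

*Proof.* We construct $Y=(Y_0,Y_1,Y_2,Y_3)$.

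*Pinning.* This step is the pinning argument of [12, 16]. Let $S$ contain each index independently with probability $q$, independently of $X$, and put $Y_0=(S,X_S)$. Writing MI for mutual information,
$$-\frac d{dq}\sum_iH(X_i\mid Y_0)=\sum_{i,j}\mathbb E_S\,\mathrm{MI}(X_i;X_j\mid X_{S\setminus j})\ge\sum_{i,j}\mathrm{MI}(X_i;X_j\mid Y_0).$$
So we can fix $q\le\varepsilon$ for which the last sum is at most $p\log K/\varepsilon$. Also $H(Y_0\mid S)\le\varepsilon p\log K$. Let $Q_0$ be the conditional law of $X$ given $Y_0$.

*Extreme coordinates.* Put $\theta=\varepsilon^2/8$. Call $i$ *extreme* if $Q_0(x_i\le X_i)\le\theta$ or $Q_0(x_i\ge X_i)\le\theta$. This has probability at most $2\theta$. Let $Y_1$ be the set of extreme indices. Then $H(Y_1)\le p\,h(2\theta)\le C\varepsilon p$.

*Dependent pairs.* Call $(i,j)$ *watched* if its mutual information under $Q_0$ is at least $\theta^4/2$ and $Q_0(\Omega_{ij})\le\varepsilon^{11}$. Let $Y_2$ be the set of watched pairs with $X\in\Omega_{ij}$. The expected number of watched pairs is at most $2p\log K/(\varepsilon\theta^4)$, so
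$$H(Y_2\mid Y_0)\le\frac{2p\log K}{\varepsilon\theta^4}\,h(\varepsilon^{11})\le C\varepsilon p\log K.$$
Define
$$\mathcal E_{ij}=\{Q_0(\Omega_{ij})>\varepsilon^{11}\}\cup\{i\text{ or }j\text{ is extreme}\}\cup\{(i,j)\in Y_2\}.$$
By Lemma 4.3 and Markov's inequality, its probability is at most $15\varepsilon^{5/2}+\varepsilon^2/2+15\varepsilon^{27/2}\le\varepsilon^2$.

Suppose that $X\in\Omega_{ij}$ and the first two events fail. The sets $\{x_i\le X_i\}$ and $\{x_j\ge X_j\}$ then each have $Q_0$-probability above $\theta$. Their intersection lies in $\Omega_{ij}$, so it has $Q_0$-probability at most $\varepsilon^{11}\le\theta^2/2$. By Pinsker's inequality the pair is watched, and so $(i,j)\in Y_2$. This proves part 1.

*Short edges.* Cut $\{1,\dots,K-1\}$ into consecutive blocks $J$ of $\lceil\varepsilon K\rceil$ levels, the last possibly shorter. Let $F_J$ be a spanning forest of the graph joining $i,j$ if $R(O_{ij}(s,s))\le2\varepsilon$ for some $s\in J$. By the Lipschitz property, $|F_J|\le m_R(s/K,3\varepsilon)$ for every $s\in J$. Hence
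$$\varepsilon\sum_J|F_J|\le N_R+\varepsilon p.$$
For each $J$ and each $ij\in F_J$, let $Y_3$ record $(X_i,X_j)$ if $\min(X_i,X_j)\le s<\max(X_i,X_j)$ for some $s\in J$. Otherwise it records a blank.

By (6), a record is nonblank with probability at most $2(3\varepsilon+2\varepsilon^{58}+\varepsilon)\le10\varepsilon$. Its entropy is thus at most $h(10\varepsilon)+20\varepsilon\log K\le C\varepsilon\log K$. So $H(Y_3)\le C(N_R+\varepsilon p)\log K$. Part 2 follows by summing differences along paths in $F_J$.

Finally, $S$ is independent of $X$, so $H(X)-H(X\mid Y)\le H(Y\mid S)$. Adding the four entropy bounds completes the proof. ∎

### 4.3. The stability theorem

**Proposition 4.5.** *Let $\varepsilon\le\varepsilon_r$ and $K\ge1/\varepsilon$. Let $Q,R$ be any $K$-grid copulas with $\delta(Q,R)\le\varepsilon^{58}$. There is a $K$-grid copula $Q'$ with $Q'\succeq Q$, $Q'\succeq_rR$ and*
$$I(Q')\le I(Q)+C(\varepsilon p+N_R)\log K.$$

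*Proof.* Replace $Q$ by its projection of order $p$. This raises $Q$ in the order $\succeq$ and increases neither $I(Q)$ nor $\delta(Q,R)$. By Proposition 2.1, we may thus assume that $Q$ is MTP₂.

Take $(X,Y)$ from Lemma 4.4. Let $(\tilde X,\tilde Y)$ equal $(X,Y)$ with probability $1-\varepsilon$. Otherwise let $\tilde X$ be a constant vector with a uniformly distributed value $v$, and let $\tilde Y=v$. In both cases $\tilde Y$ also records which branch was taken.

Apply Lemma 4.2 to $(\tilde X,\tilde Y)$, and let $Q'$ be the law of $Z$. Since $H(Z)\ge(1-\varepsilon)H(X\mid Y)$, the bound on $I(Q')$ holds. Also $Q'\succeq\mathrm{law}(\tilde X)\succeq Q$, by Lorentz's inequality.

We claim that $Z$ avoids every rare quadrant $O_{ij}(s,t)$. We apply Lemma 4.2(2) in two cases.

- If the quadrant is far, take $g=\mathbf 1_{\mathcal E_{ij}}$ on the first branch and $g=-\mathbf 1\{s<v\le t\}$ on the second. Then $\mathbb Eg\le\varepsilon^2-\varepsilon(t-s)/K\le0$.
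- Otherwise $R(O_{ij}(s,s))\le\beta+\varepsilon\le2\varepsilon$. Take $g=\mathbf 1\{\tilde X_j>s\}-\mathbf 1\{\tilde X_i>s\}$, which is determined by $\tilde Y$ and has mean zero.

Now let $\varphi$ be normalized and submodular in at most $r$ coordinates, and take $\tilde\varphi$ from Lemma 4.1. It agrees with $\varphi$ on the support of $Q'$ and vanishes on constant vectors. Therefore
$$Q'(\varphi)=Q'(\tilde\varphi)\le(1-\varepsilon)Q(\tilde\varphi)\le(1-\varepsilon)(1+\kappa\varepsilon^{58}\beta^{-2})R(\varphi)\le R(\varphi),$$
because $\varepsilon^{58}\beta^{-2}=\varepsilon^2$ and $\kappa\varepsilon\le1$. ∎

To pass from grids to arbitrary copulas, write
$$e_P(\varepsilon,K)=\Big(\varepsilon+\frac{\Lambda_P(5\varepsilon)}{\log(1/\varepsilon)}\Big)\log K.$$

**Theorem 4.6.** *Let $P$ be a copula, $\varepsilon\le\varepsilon_r$ and $K\ge\varepsilon^{-232}$. Let $Q$ be a $K$-grid copula with $\delta(Q,[P]_K)\le\varepsilon^{58}$. There is a copula $Q'$ with $Q'\succeq Q$, $Q'\succeq_rP$ and*
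$$I(Q')\le I(Q)+Cp\,e_P(\varepsilon,K).$$

*Proof.* Put $K_j=K^{2^j}$ and $\varepsilon_j=\varepsilon^{2^j}$ for $j\ge0$. Starting from $Q_{-1}=Q$, we apply Proposition 4.5 repeatedly to obtain $K_j$-grid copulas with $Q_j\succeq Q_{j-1}$ and $Q_j\succeq_r[P]_{K_j}$.

We check its hypothesis for $j\ge1$. On the finer grid, couple $[P]_{K_{j-1}}$ and $[P]_{K_j}$ so that they lie in the same coarse cell. The oscillations of $G$ on the coarse intervals sum to at most one. Hence
$$\delta(Q_{j-1},[P]_{K_j})\le\delta([P]_{K_{j-1}},[P]_{K_j})\le r/K_{j-1}\le r\varepsilon_j^{116}\le\varepsilon_j^{58}.$$

By the Lipschitz property, the term $N_R$ at step $j$ is at most $\int m_P(s,5\varepsilon_j)\,ds$. The total increase in $I$ is therefore at most
$$C\log K\sum_{j\ge0}2^j\Big(\varepsilon_jp+\int_0^1m_P(s,5\varepsilon_j)\,ds\Big).$$
Here $\sum2^j\varepsilon_j\le C\varepsilon$. A tree edge of length $d\le5\varepsilon$ contributes
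$$\sum_{j:\,5\varepsilon_j\ge d}2^j\le\frac{2\log(5/d)}{\log(1/\varepsilon)}\le\frac{4\log(1/d)}{\log(1/\varepsilon)},$$
and longer edges contribute nothing. So the total is at most $Cp\,e_P(\varepsilon,K)$.

Let $Q'$ be a weak limit point of $(Q_j)$. The orderings pass to the limit because $[P]_{K_j}\to P$. The bound on $I(Q')$ follows by lower semicontinuity. ∎

## 5. Consistency and sparsity

**Theorem 5.1.** *Let the $n$ observations be i.i.d., with continuous margins and a copula $P$ satisfying $\Lambda_P<\infty$. Put*
$$\varepsilon=\Big(\frac{\log(np)}n\Big)^{1/(60(r+2))}.$$
*If $\varepsilon\le\varepsilon_r$, then with probability at least $1-n^{-2}$,*
$$\frac{B(\hat P,P^\circ)+|I(\hat P)-I(P^\circ)|}p\le C\,e_P(\varepsilon,n).$$
*In particular, for every $P\in\mathcal M_r$ this holds with $P^\circ=P$.*

*Proof.* We first show that, with the stated probability,
$$\delta(P_n,[P]_n)\le\varepsilon^{59}\quad\text{and}\quad\delta([P]_n,P_n)\le\varepsilon^{59}.\tag{8}$$
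We may assume that the observations have law $P$. Let $k=\lceil\varepsilon^{-60}\rceil$. For $|A|=r$, consider the total variation distance between the empirical and true laws of $\lceil kX_A\rceil$. Its mean is at most $\sqrt{k^r/n}$. By the bounded differences inequality, it exceeds its mean by $\sqrt{r\log(np)/(2n)}$ with probability at most $(np)^{-r}$.

So with probability at least $1-n^{-2}$, all these distances are at most $\tau=C_r\varepsilon^{60}$, where $C_r$ depends only on $r$. On this event each marginal empirical distribution function is within $\tau+1/k$ of the identity. For each $A$ we can therefore couple $x\sim P_n$ and $y\sim[P]_n$ so that, except with probability $\tau$,
$$|x_i-y_i|\le\rho n\quad\text{for all }i\in A,\qquad\rho=\tau+2/k+1/n.$$
Since $x_i$ is uniform, the oscillation of a monotone $G:[n]\to[0,1]$ within distance $\rho n$ of $x_i$ has mean at most $2\rho$. Both distances in (8) are thus at most $r(2\rho+\tau)\le\varepsilon^{59}$.

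Assume (8), and write $e=e_P(\varepsilon,n)$. We have $n\ge\varepsilon^{-240}$ and $\hat P\succeq_rP_n$, so Theorem 4.6 applies to $Q=\hat P$. It gives a copula $Q'$ with $Q'\succeq_rP_n$, $Q'\succeq_rP$ and
$$I(P^\circ)\le I(Q')\le I(\hat P)+Cpe.\tag{9}$$

Next, $[P^\circ]_n\succeq_r[P]_n$, so Proposition 4.5 applies to $Q=[P^\circ]_n$ and $R=P_n$. By (6), (8) and the Lipschitz property,
$$N_{P_n}\le\int_0^1m_P(s,5\varepsilon)\,ds\le\frac{2p\Lambda_P(5\varepsilon)}{\log(1/\varepsilon)}.$$
The resulting copula is feasible for the problem defining $\hat P$. Hence
$$I(\hat P)\le I(P^\circ)+Cpe.\tag{10}$$

Inequalities (9) and (10) bound $|I(\hat P)-I(P^\circ)|$. The copula $Q'$ in (9) is feasible for both the sample and the population problem. Jensen's inequality and (4) therefore give
$$B(\hat P,P^\circ)\le D(Q'\|\hat P)+D(Q'\|P^\circ)\le2I(Q')-I(\hat P)-I(P^\circ)\le Cpe.$$
If $P\in\mathcal M_r$, then $P^\circ=P$, and $\Lambda_P<\infty$ by Theorem 3.3. ∎

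**Corollary 5.2.**

1. *Fix $r$ and $\gamma$. Uniformly over $P\in\mathcal M_r$ satisfying (2), we have $B(\hat P,P)/p\to0$ in probability whenever $\log p=o\big(n/(\log n)^{60(r+2)}\big)$.*
2. *Fix $r$ and $a>0$, and suppose that $\log p\le n^{1-a}$. Then $B(\hat P,P)/p\to0$ in probability, uniformly over any subclass of $\mathcal M_r$ on which $\Lambda_P(u)\to0$ uniformly as $u\to0$.*
3. *Fix $p$ and take $r=p$. Then $\hat P\to P$ almost surely in Hellinger distance, for every MTP₂ copula density with $I(P)<\infty$.*

*Proof.* Under (2),
$$\Lambda_P(u)\le2\int_0^{2\gamma u}\log\frac{2\gamma}s\,ds=4\gamma u\Big(1+\log\frac1u\Big).$$
So $e_P(\varepsilon,n)\le C\gamma\varepsilon\log n$, which gives part 1. In parts 2 and 3, the ratio $\log n/\log(1/\varepsilon)$ is bounded. For part 3 we also use Remark 2.2, dominated convergence in (1), and the Borel–Cantelli lemma. ∎

*Remark 5.3.* The MLE may have zeros, so $D(P\|\hat P)$ can be infinite. An explicit relaxation repairs this. Let $\tilde P$ minimize $I$ over the $n$-grid copulas $Q$ with $\delta(Q,P_n)\le\varepsilon^{59}$. Under (8), this convex set contains $[P^\circ]_n$, and $\delta(\tilde P,[P]_n)\le\varepsilon^{58}$. Csiszár's inequality and Theorem 4.6 give
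$$D(P^\circ\|\tilde P)=I(P^\circ)-I([P^\circ]_n)+D([P^\circ]_n\|\tilde P)\le I(P^\circ)-I(\tilde P)\le Cp\,e_P(\varepsilon,n).$$

The next example shows that the range of $\log p$ in Theorem 5.1 is optimal up to powers of $\log n$.

**Example 5.4.** Let $p=2m$ with $m=3\cdot2^n$. For a permutation $\pi$ of $[m]$, let $P_\pi$ make the pairs $(X_i,X_{m+\pi(i)})$ independent, each uniform on $(0,\frac12]^2\cup(\frac12,1]^2$. Then $P_\pi\in\mathcal M_2$, and $\Lambda_{P_\pi}(u)=O(u\log(1/u))$ uniformly in $m$.

Give $\pi$ the uniform prior. The patterns of $\mathbf 1\{X_i>\frac12\}$ in the sample split $[m]$ into $2^n$ classes, of sizes $m_k$. If $\pi,\pi'$ are independent posterior draws, then $\pi^{-1}\pi'$ is a uniform permutation within each class.

The affinity $e^{-B/2}$ of $P_\pi$ and $P_{\pi'}$ is $2^{c-m}$, where $c$ is the number of cycles of $\pi^{-1}\pi'$. Its posterior mean is
$$2^{-m}\prod_k(m_k+1)\le2^{-m}4^{m/3}=2^{-m/3}.$$
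By Cauchy–Schwarz, any estimator has mean affinity at most $2^{-m/6}$ with $P_\pi$. By Jensen's inequality, its Bayes risk under $B/p$ is at least $(\log2)/6$. ∎

Finally, we show that total positivity forces approximate sparsity. A linear number of factors suffices, although the model allows order $p^r$ of them.

**Theorem 5.5.** *Let $P\in\mathcal M_r$ and $\varepsilon\le\varepsilon_r$. There is a copula $F$ whose density is a product of univariate factors and at most $\varepsilon^{-120}p$ MTP₂ factors, each in at most $r$ variables, such that*
$$D(P\|F)\le Cp\,\{\varepsilon\log(1/\varepsilon)+\Lambda_P(5\varepsilon)\}.$$

*Proof.* Put $K=\lceil\varepsilon^{-232}\rceil$, $\lambda=\varepsilon^{-58}p\log K$ and $b=I(P)-Cp\,e_P(\varepsilon,K)$. By Theorem 4.6, every $K$-grid copula with $\delta(Q,[P]_K)\le\varepsilon^{58}$ has $I(Q)\ge b$. In particular $b\le p\log K$. Hence
$$I(Q)+\lambda\,\delta(Q,[P]_K)\ge b\qquad\text{for every }K\text{-grid copula }Q.$$
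By the minimax theorem, some $\bar\varphi$ in the convex hull of $\mathcal F$ satisfies $I(Q)+\lambda\{Q(\bar\varphi)-P(\bar\varphi)\}\ge b$ for all such $Q$.

We now use Maurey's sampling method [15]. Let $\varphi$ be the average of $\lfloor\varepsilon^{-120}p\rfloor$ independent draws from a mixture representing $\bar\varphi$. By Hoeffding's inequality and a union bound over $[K]^p$, we have $\lambda\|\varphi-\bar\varphi\|_\infty\le\varepsilon p$ with positive probability once the number of draws exceeds
$$2r^2\varepsilon^{-118}(\log K)^2\log(2K^p).$$
This is the case for $\varepsilon\le\varepsilon_r$. Fix such a $\varphi$.

Let $F$ minimize $I(Q)+\lambda Q(\varphi)$ over the $K$-grid copulas. Its density has the form $f=\exp(-\lambda\varphi+\sum_i\ell_i(x_i))$, as required. Since $F$ and $P$ have the same margins,
$$P(\log f)=I(F)+\lambda\{F(\varphi)-P(\varphi)\}\ge b-2\varepsilon p.$$
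The claim follows from $D(P\|F)=I(P)-P(\log f)$. ∎

## 6. Discussion

We have shown that total positivity regularizes maximum likelihood in high dimensions without a parametric model. Single linkage, which gives a feasible point in the Gaussian problem, here governs existence, entropy and estimation error.

Several questions remain. The exponents in Theorems 5.1 and 5.5 come from crude estimates and are not useful at practical sample sizes. We do not know the minimax rate, even for $r=2$. As in [19], the loss is per variable, and it does not imply recovery of the graph. Theorem 5.5 gives a sparse approximation of $P$, but it does not bound the number of factors in $\hat P$ itself.

We also do not know whether the term $\log r$ in Theorem 3.3 is necessary. Finally, the likelihood problem is convex, but evaluating it requires a partition function, and we have not given an efficient algorithm.
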